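# THE OPTIMAL COMMUNICATION EXPONENT FOR THE NONMONOTONE VARIATIONAL INEQUALITY OF BANDWIDTH ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the bandwidth allocation problem studied by Iiduka (2014), the sources of a network try to solve a nonmonotone variational inequality without exchanging their nonconcave utility functions. We ask how many bits any method must transmit. The network is fixed and public, local computation is free, and the utilities have bounded derivatives up to order $r\ge2$. For every $\delta>0$ we construct a network, with at most three sources per link, on which every randomized protocol needs $\varepsilon^{-1/r+\delta}$ bits to find an $\varepsilon$-solution, for all small $\varepsilon$. On every network, a deterministic broadcast protocol succeeds with $O(\varepsilon^{-1/r})$ bits. Hence $1/r$ is the smallest exponent valid for all networks. It is also the exponent for publishing all utilities to accuracy $\varepsilon$. In contrast, polylogarithmically many bits suffice on a class of networks containing the one in Iiduka's experiments.

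**Key words:** *nonmonotone variational inequality, bandwidth allocation, distributed method, communication complexity, stationary point*

**Mathematics Subject Classification:** *68Q11, 90B18, 90C26, 90C60*

## 1 Introduction

### 1.1 Background

Iiduka [15] proposed an incremental method and a broadcast method for finding a stationary point of a sum of private nonconvex functions over an intersection of fixed point sets. His application is bandwidth allocation, where each source has a nonconcave utility of its own rate. Theorems 2.3 and 3.2 of [15] use summable step sizes $\lambda_n$ and give convergence to a solution when the run satisfies $\|x_{n+1}-x_n\|=o(\lambda_n)$. They give no rate.

The attraction of these methods is that users exchange iterates instead of descriptions of their functions. It is natural to ask how much communication this can save, given the best possible step sizes, directions and updates.

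For convex problems the saving is large. In fixed dimension, polylogarithmically many bits in $1/\varepsilon$ suffice [19]; see [17] for resource allocation. For nonconvex problems, strong lower bounds are known for *global* optimization [1, 6, 18]. They rest on the difficulty of verifying optimality. Approximate stationarity can be verified with $O(\log(1/\varepsilon))$ bits, since each source need only announce its marginal utility, so it requires a different argument.

The closest lower bounds concern local search. The query complexity of stationary points of general smooth functions in low dimension is studied in [5, 14, 20]. Babichenko, Dobzinski and Nisan [2] bound the communication needed for local maxima on graphs. Babichenko and Rubinstein [3] prove a polynomial bound for mixed equilibria of two-player potential games, leaving a gap in the exponent. Fearnley, Goldberg, Hollender and Savani [9] prove computational hardness for stationary points of quadratic programs of growing dimension.

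These constructions use general multivariate data or a growing number of variables. On a fixed network, all private data must fit into a fixed number of smooth functions of *one* variable. We know of no earlier result that determines the communication exponent under this restriction.

### 1.2 Main problem

Fix an integer $r\ge2$. Let $\mathcal U_r$ be the set of nondecreasing $U\in C^r[0,1]$ with $\|U^{(k)}\|_\infty\le1$ for $0\le k\le r$.

**Assumption 1.1.**

(A1) A network $\mathcal N$ with $K$ sources and $L$ links is given by a routing matrix $A\in\{0,1\}^{L\times K}$ without zero columns and by capacities $c\in(0,1]^L$. All sources know the feasible set $X:=\{x\ge0: Ax\le c\}\subset[0,1]^K$.

(A2) Source $i$ has a utility $U_i\in\mathcal U_r$ known only to itself.

(A3) The sources broadcast bits. They have shared randomness and unlimited computing power. The transcript and the shared randomness determine the next speaker and the final output.

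We call $x\in Y$ *$\varepsilon$-stationary* for $f$ on a compact convex set $Y$ if $\langle x-y,\nabla f(x)\rangle\le\varepsilon$ for all $y\in Y$. In that case,

$$\text{every }x'\in Y\text{ is }(\varepsilon+C\|x'-x\|)\text{-stationary},\tag{1.1}$$

where $C:=\sup_Y\|\nabla f\|+\operatorname{Lip}(\nabla f)\operatorname{diam}Y$.

**Problem 1.1.** Under Assumption 1.1, find an *$\varepsilon$-solution*, that is, an $\varepsilon$-stationary point of $-\sum_iU_i(x_i)$ on $X$.

For $\varepsilon=0$ this is problem (4.1) of [15] on a general network. It is an instance of [15, Problem 1.1], with mappings formed from projections onto a box and the link constraints.

The *cost* of a protocol is the largest number of bits it transmits. Let $\mathrm{CC}_r(\mathcal N,\varepsilon)$ be the least cost of a protocol that solves Problem 1.1 with probability at least $2/3$ for every choice of utilities.

### 1.3 Main objective and contributions

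Our objective is to find the best power of $1/\varepsilon$ that a distributed method can guarantee on all networks. Section 2 proves a lower bound, and Section 3 gives a matching broadcast method. Together they show that, under Assumption 1.1,

$$\sup_{\mathcal N}\ \liminf_{\varepsilon\to0}\frac{\log \mathrm{CC}_r(\mathcal N,\varepsilon)}{\log(1/\varepsilon)}=\sup_{\mathcal N}\ \limsup_{\varepsilon\to0}\frac{\log \mathrm{CC}_r(\mathcal N,\varepsilon)}{\log(1/\varepsilon)}=\frac1r .$$

Describing a member of $\mathcal U_r$ with uniform error $\varepsilon$ takes $\Theta(\varepsilon^{-1/r})$ bits [16]. With these descriptions, each source could maximize the total utility globally to accuracy $O(\varepsilon)$. Thus, in the worst case over networks, settling for a stationary point does not improve the exponent of full disclosure.

Section 4 shows that the test network of [15] is much easier. Section 5 lists what remains open.

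## 2 Communication Lower Bound for Bandwidth Allocation and Its Consequences

**Theorem 2.1.** *Let $r\ge2$ and $\delta>0$. There is a network $\mathcal N$ with at most three sources on each link such that, under Assumption 1.1,*

$$\mathrm{CC}_r(\mathcal N,\varepsilon)\ge\varepsilon^{-1/r+\delta}$$

*for all sufficiently small $\varepsilon>0$. Moreover, the sources can be split into two groups so that the bound holds even when communication within each group is free.*

The network depends on $\delta$ but not on $\varepsilon$. For $r=2$, the case of Lipschitz gradients discussed in [15], the bound is $\varepsilon^{-1/2+\delta}$.

Consider any finite-precision variant of Algorithm 2.1 or 3.1 of [15] in which each source sends at most $B$ bits per iteration. Suppose that the point transmitted after $n$ iterations is always within distance $\varepsilon$ of an $\varepsilon$-solution. By (1.1), its projection onto $X$ is an $O(\varepsilon)$-solution. On the network of Theorem 2.1 it follows that $nB=\Omega(\varepsilon^{-1/r+\delta})$, however the steps are chosen. Some limit on precision is necessary for a bound of this generality, because one real number can encode a whole utility.

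We use the following lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi. It is [7, Theorem 1.2] for the inner product modulo 2, whose discrepancy is at most $2^{-b/2}$.

**Proposition 2.2.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal P$ be a search problem on $\{0,1\}^M$, and let $b\ge c_0\log_2M$. Suppose that randomized decision trees need depth at least $Q$ to solve $\mathcal P$ with error $1/3+2^{-b/16}$. Give each of two parties $M$ blocks of $b$ bits, and let $z_i$ be the inner product modulo 2 of their $i$th blocks. Then solving $\mathcal P$ on $z$ with shared randomness and error $1/3$ requires $\Omega((Q-O(1))b)$ bits.*

The proof stores a long path in a few one-dimensional tables by additive secret sharing, and shows that finding its end requires reading nearly linearly many entries. It then builds utilities whose approximate stationary points all reveal that end. The loss in this conversion depends on the depth of a circuit, which is always seven.

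Several ingredients are borrowed. The random path is a version of the unpredictable walks of Häggström and Mossel [12], which were applied to stationary points in [5]. Hiding a path in a valley is the method of [20]. Alternating between two registers appears in [3]. The observation that penalty terms perform backpropagation is from [9], and Fenchel–Young penalties for gates appear in [11].

### 2.1 Proof of Theorem 2.1

Fix an integer $m\ge3$, and put $d:=3m+1$ and $w:=m(d+1)+1$. Let $q$ be a sufficiently large power of two, and put $n:=q^m$. An object is *fixed* if it depends only on $m$ and $r$. All implicit constants are fixed.

**(a) A hidden path.** Consider tables

$$Z_0,\dots,Z_d\colon\{-2,\dots,2n+2\}\to\mathbb Z_q^w.$$

The *cells* of a point $x\in\{0,\dots,2n\}^{d+1}$ are the pairs $(j,x_j)$. The point is *marked* if $\sum_jZ_j(x_j)=0$. The tables are *admissible* if their marked points are exactly $p(0),\dots,p(n)$, where

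$$p(0)=0,\qquad p(k)-p(k-1)\in\mathcal E:=\{1\}\times\{1,2\}^d .$$

**Lemma 2.3.** *A randomized algorithm that outputs $p(n)$ with probability at least $1/2$ on all admissible tables reads at least $n/(4q)$ cells in the worst case.*

*Proof.* Put $\nu:=\log_2(2n)$. For $1\le j\le d$ and each dyadic interval $B\subset\{1,\dots,n\}$, draw $Y_{j,B}$ independently and uniformly from $[0,1]$. Define $p_0(k):=k$ and

$$p_j(k):=k+\Big\lfloor \frac1\nu\sum_BY_{j,B}\,|B\cap[1,k]|\Big\rfloor .$$

Each index lies in $\nu$ dyadic intervals, so the increments of $p$ belong to $\mathcal E$. In particular, different points of the path have disjoint cells.

Let $\mathcal F_k$ be generated by the $Y_{j,B}$ for which $B$ meets $[1,k]$. The interval $(k,k+\tau]$ contains a dyadic interval of length at least $\tau/4$, whose variables are independent of $\mathcal F_k$. Hence, given $\mathcal F_k$, the variables $p_1(k+\tau),\dots,p_d(k+\tau)$ are independent, and for every integer $a$,

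$$p_j(k+\tau)\in(p_j(k),p_j(k)+2\tau],\qquad \Pr[p_j(k+\tau)=a\mid\mathcal F_k]\le4\nu/\tau.\tag{2.1}$$

Given $Y$, let $Z^{[k]}$ be uniformly random tables conditioned on $p(0),\dots,p(k)$ being marked. The input is $Z:=Z^{[n]}$. Among $d+1$ uniformly random elements conditioned to have sum zero, any $d$ are independent and uniform. This has two consequences.

First, a point off the path is marked with probability $q^{-w}$. So $Z$ is admissible with probability at least $1-(2n+1)^{d+1}q^{-w}=1-o(1)$. Second:

(∗) Given $Y$, the tables $Z$ and $Z^{[k]}$ have the same law on any set of cells that omits at least one cell of every $p(k')$ with $k'>k$.

It suffices to show that every deterministic algorithm reading fewer than $n/(4q)$ cells outputs $p(n)$ with probability $o(1)$. Make it also read the cells of its output. It then reads fewer than $n/(2q)$ cells.

For a set $S$ of cells, let $S_j$ be its set of addresses in table $j$. Call $k<n$ *light* for $S$ if

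$$|S_j\cap(p_j(k),p_j(k)+2\tau]|\le\tau/q\qquad(1\le j\le d,\ \tau=1,2,\dots).$$

Every $S$ with $|S|<n/(2q)$ has a light index. Indeed, fix $j$. Proceeding from left to right, cover the addresses $p_j(k)$ that violate the condition by disjoint intervals $[a,a+2\tau)$ with $|S_j\cap(a,a+2\tau]|>\tau/q$. Their total length is at most $2q|S_j|$. Since each $p_j$ is injective, at most $2q|S|<n$ indices fail to be light.

Let $\mathcal B_k$ be the event that the algorithm at some time has read all cells of some $p(k')$ with $k'>k$, and that at the first such time $k$ is light for the cells read. Lightness passes to subsets. So if the output is $p(n)$, some $\mathcal B_k$ occurs.

Given $Y$, the event $\mathcal B_k$ is determined by the answers received *before* the completing query. By (∗), it has the same probability on $Z$ as on $Z^{[k]}$.

Run the algorithm on $Z^{[k]}$, and condition on $\mathcal F_k$ and $Z^{[k]}$. This determines all queries and leaves the law of the remaining $Y_{j,B}$ unchanged. By (2.1), at any given time at which $k$ is light, all cells of a given $p(k+\tau)$ have been read with probability at most $(4\nu/q)^d$. Summing over $k$, $\tau$ and the time gives

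$$\Pr\Big[\bigcup_k\mathcal B_k\Big]\le n^3(4\nu/q)^d=(4\nu)^d/q=o(1).\qquad\square$$

**(b) Two parties.** Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, and encode the tables by the $M=O(nq)$ bits

$$z(j,l,a,u):=\mathbf 1[Z_j(a)_l\ge u]\qquad(1\le l\le w,\ 0\le u\le q).$$

Let $\mathcal P$ ask for $p(n)$ when $z$ encodes admissible tables, and accept every answer otherwise. A query to a bit can be answered by reading one cell.

Apply Proposition 2.2 with $b:=b_0\log_2q$, for a large fixed integer $b_0$. By Lemma 2.3, the two parties, Alice and Bob, need

$$\Omega(q^{m-1}\log q)\ \text{ bits}\tag{2.2}$$

to find $p(n)$. They can learn the content of any one cell with $O(q\log q)$ bits. From now on we consider only admissible inputs, since on other inputs a protocol may be cut off and give any answer.

**(c) A circuit of depth seven.** We first extend the path so that membership in it depends on a fixed number of bits of $z$.

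Let $W(x)$ list the digits of $Z_j(x_j+a)$ for $0\le j\le d$ and $|a|\le2$. Put $T:=2qn$ and $N:=(d+1)(1+10w)$. For $t\in\mathbb Z$, define integers $k$ and $i$ by

$$\min\{\max\{t,0\},T\}=2qk+i,\qquad -q\le i<q .$$

Define $\Gamma(t):=(p(k),u^0,u^1)\in\mathbb Z^N$, where the two *registers* are

$$u^{k\bmod2}:=W(p(k)),\qquad u^{(k+1)\bmod 2}:=\min\{|i|,\,W(p(k+\operatorname{sgn}i))\}.$$

The minimum is taken coordinatewise. The registers do not change when $k$ increases. Therefore

$$\|\Gamma(t+1)-\Gamma(t)\|_\infty\le2,\qquad\Gamma(t)\in[0,T]^N.\tag{2.3}$$

Moreover, $\Gamma$ is constant for $t\le0$ and for $t\ge T$.

Put $R:=8N$ and $\kappa:=2^{-r-3}$. Fix $\theta\in C^r(\mathbb R)$ with bounded derivatives such that $\theta(a)=(1-a)_+^{r+1}$ for $a\ge0$. Fix $\sigma\in C^\infty(\mathbb R)$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. For $(t,s)\in\mathbb R\times\mathbb R^N$, set

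$$\rho(t,s):=\sum_{\tau\in\mathbb Z}\theta\Big((t-\tau)^2+\frac{\|s-\Gamma(\tau)\|^2}{R^2}\Big),\qquad\psi(a):=\sigma(a/\kappa-1).$$

In a *layered circuit*, layer 0 consists of the inputs. Each later gate $j$ outputs $g_j(\ell_j)$, where $g_j\colon\mathbb R\to\mathbb R$ and $\ell_j$ is an integer linear form in the outputs of the preceding layer.

**Lemma 2.4.** *There is a circuit with inputs $(t,s)$ and seven further layers such that:*

1. *the number of gates and the forms $\ell_j$ are fixed;*
2. *each gate has a fixed owner, Alice or Bob, who knows $g_j$;*
3. *$g_j\in C^r(\mathbb R)$ and $|g_j(0)|+\max_{1\le k\le r}\|g_j^{(k)}\|_\infty=O(q^2)$;*
4. *layer 7 is a single gate $*$, whose argument equals $\rho(t,s)$ and whose function is $\psi$.*

*Proof.* Take an integer point $(t,x,u^0,u^1)$, with $k$ and $i$ as above. Write $u:=u^{k\bmod2}$, and let $u'$ be the other register. The point lies on the graph of $\Gamma$ exactly when the following conditions hold:

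- $x\in\{0,\dots,2n\}^{d+1}$, $x_0=k$, all register entries lie in $\{0,\dots,q-1\}$, and $u=W(x)$;
- $x$ is marked;
- some $x'\in x+(\operatorname{sgn}i)\mathcal E$ is marked and satisfies $u'=\min\{|i|,W(x')\}$.

Given the first condition, whether $x$ or $x'$ is marked is decided by range conditions and congruences among the entries of $u$. For a table digit $D$ and a register entry $v$, the relations $v=D$ and $v=\min\{|i|,D\}$ are decided by comparing $v$ with $\pm i$ and by the bits $\mathbf 1[D\ge v]$ and $\mathbf 1[D\ge v+1]$.

Membership is therefore a Boolean function of a fixed number of tests of two kinds. A *public test* asks whether a fixed integer linear form in $(x,u^0,u^1,k,i)$ lies in a publicly known subset of $\mathbb Z$. A *private test* reads $z(j,l,x_j+a,v+a')$, where $v$ is a register entry, $|a|\le4$ and $a'\in\{0,1\}$. Tests with indices out of range do not affect the result.

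Fix a coset of $(4R\mathbb Z)^{1+N}$ in $\mathbb Z^{1+N}$. We build the following gates for it, using identity gates to carry values forward.

- *Layer 1* has two fixed smooth gates for each input coordinate $a$. If $a$ is within $R$ of an integer $\bar a$ in the prescribed residue class, they return $\bar a$ and $(a-\bar a)^2$. The first gate differs from the identity by a periodic function. The second, denoted by $\mathrm{sq}$, is periodic and is at least $R^2$ at all other points.
- *Layer 2* computes $k$, $i$ and the numbers $(q+1)x_j$ from the rounded point.
- *Layer 3* evaluates the public tests. For each private test, split the two relevant blocks into $b_0$ digits in base $q$. The form $(q+1)x_j+v$ determines $(x_j,v)$ when $0\le v<q$. For each digit position, a gate of Alice reads this form and returns $q\alpha$, and a gate of Bob returns $\beta$. Here $\alpha$ and $\beta$ are their digits, taken to be zero at invalid addresses.
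- *Layer 4* maps $q\alpha+\beta$ to the inner product modulo 2 of the binary expansions of $\alpha$ and $\beta$.
- *Layer 5* reads $\sum_\iota2^\iota e_\iota$, where the $e_\iota$ are these inner products and the public test results. It returns $\chi=0$ if the rounded point is on the graph, and $\chi=1$ otherwise.
- *Layer 6* applies $\theta(\cdot/R^2)$ to $R^2\,\mathrm{sq}(t)+\sum_j\mathrm{sq}(s_j)+R^2\chi$.

The nonidentity gates in layers 2–5 have been described on integers; set any unspecified values to zero. Their values at zero and their successive differences are $O(q^2)$. Extend them by

$$g(a+\tau):=g(a)+(g(a+1)-g(a))\sigma(\tau)\qquad(a\in\mathbb Z,\ 0\le\tau\le1).$$

This gives property 3 and keeps $\chi$ in $[0,1]$.

At most one point of the coset is within $R$ of $(t,s)$ in the maximum norm. If there is such a point and it lies on the graph, layer 6 returns its term in $\rho$. Otherwise layer 6 returns zero. More distant points contribute nothing to $\rho$. So the sum of the layer-6 outputs over all cosets is $\rho(t,s)$, and gate $*$ applies $\psi$ to this sum. $\square$

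We also need a geometric property of $\rho$. Let $\tau$ be an integer nearest to $t$, and put $\Delta:=s-\Gamma(\tau)$. For $\Delta\ne0$, let $\partial_e$ denote differentiation in the direction $e:=(0,\Delta/\|\Delta\|)$. Then

$$\rho(t,s)<4\kappa\quad\Longrightarrow\quad\|\Delta\|>R/2\ \text{ and }\ -\partial_e\rho\ge\rho/(2R).\tag{2.4}$$

Indeed, $\|\Delta\|\le R/2$ would give $\rho\ge\theta(1/2)=4\kappa$. Next, every index $\tau'$ contributing to $\rho$ has $|\tau'-\tau|\le1$. By (2.3),

$$\langle s-\Gamma(\tau'),\Delta/\|\Delta\|\rangle\ge R/2-2\sqrt N\ge R/4.$$

Since $-\theta'\ge\theta$ on $[0,\infty)$, termwise differentiation proves (2.4). Also $\nabla\rho=O(1)$, because at most two terms contribute.

**(d) A sum of functions of linear forms.** Put

$$h:=\frac1{2T},\qquad h_l:=hq^{-3l},\qquad H:=h_7,\qquad\eta:=Hq^{-19},\qquad\varepsilon_0:=\eta Hq^{-2}.$$

Rescale the inputs to $y:=h(t,s)$, so that $y_0=ht$. For a gate $j$ in layer $l$, put $\phi_j(a):=h_lg_j(a/h_{l-1})$. The circuit with gates $\phi_j$ computes $h_l$ times the original values in layer $l$. Moreover,

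$$\phi_j(0)=O(1/q),\qquad\|\phi_j^{(k)}\|_\infty=O(q^{-1}H^{1-k})\quad(1\le k\le r).\tag{2.5}$$

In particular, $\mathrm{Id}+\phi_j$ is invertible. Define $\Phi_j$ and $\Theta_j$, both vanishing at zero, by

$$\Phi_j'=\phi_j,\qquad\Theta_j'=(\mathrm{Id}+\phi_j)^{-1}-\mathrm{Id}.$$

Set

$$G_j(a,v):=\tfrac12v^2+\Phi_j(a)+\Theta_j(a+v),\qquad\Psi(s):=\sum_{j=1}^N\sqrt{1+(s_j-\Gamma_j(0))^2}.$$

Introduce a free variable $v_j$ for the output of each gate, so that each $\ell_j$ becomes a form in $(y,v)$. On the cube where all coordinates of $(y,v)$ lie in $[-1,1]$, define

$$E(y,v):=\sum_jG_j(\ell_j,v_j)+\eta(2+y_0)(H-2v_*)+\frac{\eta Hh}{q}\Psi(s).$$

The first term enforces the gates. The second drives $t$ forward near the path and backward away from it. The third leads to the start of the path.

**Lemma 2.5.** *Every $\varepsilon_0$-stationary point of $E$ on the cube satisfies $\|s-\Gamma(T)\|<R$.*

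*Proof.* At such a point, define $\xi_j$ by $\xi_j+\phi_j(\xi_j)=\ell_j+v_j$, and put

$$\mu_j:=\xi_j-\ell_j=v_j-\phi_j(\xi_j).$$

Direct differentiation gives

$$\partial_vG_j=\mu_j,\qquad\partial_aG_j=\phi_j(\ell_j)-\phi_j(\xi_j)=-\gamma_j\mu_j,$$

where $\gamma_j=\phi_j'(\zeta_j)$ for some $\zeta_j$ between $\ell_j$ and $\xi_j$. Let $a_{kj}$ be the coefficient of $v_j$ in $\ell_k$, and put $\lambda:=2\eta(2+y_0)$. Then

$$\frac{\partial E}{\partial v_j}=\mu_j-\sum_ka_{kj}\gamma_k\mu_k-\lambda\mathbf 1[j=*].\tag{2.6}$$

By (2.5), this equals $v_j+O(1/q)$. Comparing with the point at which $v_j$ is replaced by zero shows that $|v_j|\le1/2$. We can therefore move $v_j$ by $1/2$ in either direction, so $|\partial E/\partial v_j|\le2\varepsilon_0$. Solving (2.6) from the last layer backward gives $\mu_j=O(\eta)$ for all $j$.

Let $\bar\ell_j$ and $\bar v_j$ be the exact arguments and outputs of the rescaled circuit on input $y$. Since $v_j=\phi_j(\ell_j+\mu_j)+\mu_j$, forward induction and (2.5) give

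$$v_j=\bar v_j+O(\eta),\qquad\zeta_j=\bar\ell_j+O(\eta),\qquad\gamma_j=\phi_j'(\bar\ell_j)+O(q^{-19}).\tag{2.7}$$

For the last gate, $\bar\ell_*=h_6\rho$ and $\bar v_*=H\psi(\rho)$. We keep its slope in exact form:

$$\gamma_*=q^{-3}\psi'(\tilde\rho),\qquad\tilde\rho:=\zeta_*/h_6=\rho+O(1/q).$$

Backward substitution in (2.6) yields

$$\nabla_y\sum_jG_j=-\lambda\gamma_*\Pi+O(\varepsilon_0).$$

Here $\Pi$ is the chain-rule expression for $\nabla_y\bar\ell_*=q^{-18}\nabla\rho$, with each $\phi_j'(\bar\ell_j)$ replaced by $\gamma_j$. This expression is a fixed polynomial in bounded quantities. Hence (2.7) gives $\Pi=q^{-18}(\nabla\rho+O(1/q))$. With

$$\omega:=2(2+y_0)\psi'(\tilde\rho)/h\ge0,$$

we obtain

$$\frac{\nabla_yE}{\eta H}=-\omega\big(\nabla\rho+O(1/q)\big)+\Big(1-2\psi(\rho),\ \frac1q\nabla\Psi(s)\Big)+O(q^{-2}).\tag{2.8}$$

Suppose that $\rho<4\kappa$. The point $s-T\Delta/\|\Delta\|$ lies on the segment from $s$ to $\Gamma(\tau)-T\Delta/\|\Delta\|$. Both ends lie in $[-2T,2T]^N$. So $y-e/2$ is feasible, and $\langle e,\nabla_yE\rangle\le2\varepsilon_0$.

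If $\omega>0$, then $\kappa<\tilde\rho<2\kappa$, and hence $\kappa/2<\rho<3\kappa$. Thus (2.4) and (2.8) show, whether or not $\omega$ vanishes, that

$$\rho<4\kappa\quad\Longrightarrow\quad\frac{\kappa}{8R}\,\omega+\frac1q\,\partial_e\Psi\le O(q^{-2}).\tag{2.9}$$

We have $\nabla\Psi=O(1)$, and $\omega=0$ when $\rho\ge4\kappa$. So $\omega=O(1/q)$ in all cases, and consequently $\psi'(\rho)=O(1/q)$. But $\psi'$ has a fixed positive minimum on $\psi^{-1}([1/4,3/4])$. Therefore $\psi(\rho)<1/4$ or $\psi(\rho)>3/4$. Also, by (2.8),

$$\frac1{\eta H}\frac{\partial E}{\partial y_0}=1-2\psi(\rho)+O(1/q).$$

If $\psi(\rho)<1/4$, this quantity exceeds $1/4$, and stationarity forces $y_0\le-1+4q^{-2}$. Then $t<-T$, so $\Delta=s-\Gamma(0)$. Since $\rho<2\kappa$, (2.4) gives $\|\Delta\|>R/2$, and

$$\partial_e\Psi=\frac1{\|\Delta\|}\sum_j\frac{\Delta_j^2}{\sqrt{1+\Delta_j^2}}\ge\frac{\|\Delta\|}{\sqrt{1+\|\Delta\|^2}}\ge\frac12 .$$

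This contradicts (2.9).

Hence $\psi(\rho)>3/4$. Stationarity now forces $y_0\ge1-4q^{-2}$, so $t>T$. Since $\rho>0$, some index $\tau'\ge T$ contributes to $\rho$. For that index, $\Gamma(\tau')=\Gamma(T)$ and $\|s-\Gamma(\tau')\|<R$. $\square$

Using $2y_0v_*=(y_0+v_*)^2-y_0^2-v_*^2$, we can write

$$E=\sum_\alpha\varphi_\alpha(L_\alpha(y,v))$$

for a fixed finite list of integer linear forms $L_\alpha$. Once $\Gamma(0)$ is public, each $\varphi_\alpha$ is known to a fixed party. On every fixed bounded interval,

$$\varphi_\alpha,\ \varphi_\alpha'=O(1),\qquad\varphi_\alpha^{(k)}=O(H^{2-k})\quad(2\le k\le r).\tag{2.10}$$

For $\Phi_j$ this follows from (2.5). For $\Theta_j$, note that the derivatives of $a\mapsto\phi_j(Ha)/H$ of orders $1,\dots,r$ are $O(1/q)$. So the inverse of $a\mapsto a+\phi_j(Ha)/H$ has bounded derivatives of these orders, and rescaling gives (2.10). The terms coming from $\Psi$ have $k$th derivatives $O(\eta Hh^{1-k})$ for $k\ge1$. The remaining terms are quadratics with bounded coefficients.

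**(e) The network.** We describe each source by its rate when all links are saturated.

For each coordinate $a$ of the cube, create a link of capacity 2 with two sources. Their rates are $1+a$ and $1-a$.

Now choose one or two existing sources, and add a new source and a link used by exactly these sources. Make the capacity large enough that the new rate is positive throughout the cube. The linear part of the new rate is minus the sum of the chosen linear parts. This operation provides negation, and, applied twice, copying and addition. We can therefore give each $L_\alpha$ its own source $i(\alpha)$.

Finally, divide all capacities by the largest one, $C$. The result is a fixed network $\mathcal N$ with at most three sources per link. Its face $F:=\{x\ge0:Ax=c\}$ is the image of the cube under an injective affine map, with

$$x_{i(\alpha)}=(b_\alpha+L_\alpha(y,v))/C$$

for fixed constants $b_\alpha$.

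Put $f_{i(\alpha)}(a):=\varphi_\alpha(Ca-b_\alpha)$, and put $f_i:=0$ for the other sources. Then $f(x):=\sum_if_i(x_i)$ agrees with $E$ on $F$. Let $n_i\ge1$ be the number of links used by source $i$, and define

$$V_i(a):=\Lambda n_ia-f_i(a),\qquad U_i:=c_1H^{r-2}V_i .$$

By (2.10), $U_i\in\mathcal U_r$ if the fixed constant $\Lambda$ is large enough and the fixed constant $c_1>0$ is then small enough.

Let $x$ be an $\varepsilon$-solution for these utilities. Put $\varepsilon':=\varepsilon/(c_1H^{r-2})$, and let $\bar x$ be the projection of $x$ onto $F$. Hoffman's bound [13] says that the distance to a nonempty polyhedron is at most a constant times the total violation of its constraints. Thus

$$\|x-\bar x\|\le C_1\Sigma,\qquad\Sigma:=\mathbf 1^\top(c-Ax),$$

with $C_1$ fixed. Choose $\Lambda$ so that also $\Lambda\ge1+C_1\sup_X\|\nabla f\|$. Then

$$\varepsilon'\ge\langle\bar x-x,\ \Lambda A^\top\mathbf 1-\nabla f(x)\rangle\ge\Sigma .$$

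The first and second derivatives of the $V_i$ are $O(1)$. By (1.1), $\bar x$ is $O(\varepsilon')$-stationary for $-\sum_iV_i$ on $X$. The term $\sum_in_ix_i$ is constant on $F$, and $\varepsilon$-stationarity is invariant under affine parametrization. So the point of the cube corresponding to $\bar x$ is $O(\varepsilon')$-stationary for $E$.

Now let $\varepsilon\le q^{-r(m+33)}$. Since $H=q^{-m-22}/4$, we have $\varepsilon'=O(H^2q^{-22})$, whereas $\varepsilon_0=H^2q^{-21}$. Hence Lemma 2.5 applies for large $q$.

Alice and Bob can therefore find $p(n)$ as follows. They learn $\Gamma(0)$ by reading $O(1)$ cells. They simulate a protocol for Problem 1.1, each playing the sources whose utilities they own. Its output locates $p(n)$ within distance $R$. They then read $O(1)$ further cells to find the marked point with zeroth coordinate $n$.

The additional cost is $O(q\log q)$. Since $m\ge3$, (2.2) shows that the simulated protocol must send at least $q^{m-1}$ bits between the two groups of sources in the worst case.

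Given a small $\varepsilon$, take the largest power of two $q$ with $\varepsilon\le q^{-r(m+33)}$. The resulting lower bound is

$$2^{1-m}\,\varepsilon^{-\frac{m-1}{r(m+33)}}.$$

Choosing $m$ with $(m-1)/(r(m+33))>1/r-\delta$ proves the theorem. $\square$

## 3 Broadcast Localization Method and Its Communication Analysis

By Kolmogorov and Tikhomirov [16], a function in the unit ball of $C^r[0,1]$ can be described with $O(\tau^{-1/r})$ bits by a continuous approximation with uniform error $\tau$. Consequently, for $\tau\le1/2$, the restriction of $U\in\mathcal U_r$ to a known interval of length $\ell$ can be described with

$$O\big(\ell\,\tau^{-1/r}+\log(1/\tau)\big)\ \text{ bits}.\tag{3.1}$$

To see this, send the rounded coefficients of the Taylor polynomial of degree $r-1$ at the left endpoint. After rescaling the interval to $[0,1]$, the remainder is $\ell^r$ times a function in the unit ball.

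**Algorithm 3.1** (Broadcast Localization Algorithm).

Step 0. All sources set $\bar\varepsilon:=\varepsilon/(4\sqrt K)$, $\pi_0:=0$, $Q_0:=[0,1]^K$ and $k:=0$.

Step 1. Source $i$ broadcasts an approximation $\tilde U_i$ of $U_i$ on the $i$th side of $Q_k$, with error at most $\bar\varepsilon8^{-k}/(2K)$. Using a common rule for ties, all sources compute

$$x_k\in\operatorname*{argmin}_{x\in X\cap Q_k}\Big\{\pi_k(x)-\sum_i\tilde U_i(x_i)\Big\}.$$

Step 2. If $4^{-k}\le\bar\varepsilon$, output $x_k$. Otherwise set

$$\pi_{k+1}:=\pi_k+\bar\varepsilon2^{-k}\|\cdot-x_k\|,\qquad Q_{k+1}:=[0,1]^K\cap\big(x_k+[-4^{-k},4^{-k}]^K\big),$$

increase $k$ by one, and return to Step 1.

**Theorem 3.1.** *Under Assumption 1.1, for $0<\varepsilon<1/2$, Algorithm 3.1 returns an $\varepsilon$-solution at cost $O(\varepsilon^{-1/r})$. The implicit constant depends only on $K$ and $r$.*

The first round already finds a global optimum to accuracy $\varepsilon$ in value, but this alone guarantees only $O(\sqrt\varepsilon)$-stationarity. The later rounds repair that loss at the same order of cost. The penalties are those of Ekeland's variational principle [10], accumulated as in [4]. Shrinking a region that traps a stationary point is also the strategy of [5, 14].

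### 3.1 Proof of Theorem 3.1

Write $f(x):=-\sum_iU_i(x_i)$, and define $\pi_{k+1}$ by the formula in Step 2 also in the final round. We show by induction that $Q_k$ contains every minimizer of $f+\pi_k$ on $X$. This is clear for $k=0$.

If it holds for $k$, then $x_k$ minimizes $f+\pi_k$ on all of $X$ up to an error $\bar\varepsilon8^{-k}$. Any minimizer $x^\star$ of $f+\pi_{k+1}$ on $X$ therefore satisfies

$$\bar\varepsilon2^{-k}\|x^\star-x_k\|\le(f+\pi_k)(x_k)-(f+\pi_k)(x^\star)\le\bar\varepsilon8^{-k}.$$

Hence $\|x^\star-x_k\|\le4^{-k}$, which completes the induction.

The function $\pi_{k+1}$ is $2\bar\varepsilon$-Lipschitz, so $x^\star$ is $2\sqrt K\bar\varepsilon$-stationary for $f$. In the final round, $\|x^\star-x_k\|\le\bar\varepsilon$. The constant in (1.1) is at most $2\sqrt K$, so $x_k$ is an $\varepsilon$-solution.

There are $O(\log(1/\varepsilon))$ rounds. By (3.1), round $k$ costs

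$$O\big(\varepsilon^{-1/r}(8^{1/r}/4)^k+\log(1/\varepsilon)\big)$$

bits. Since $8^{1/r}<4$, the total is $O(\varepsilon^{-1/r}+\log^2(1/\varepsilon))=O(\varepsilon^{-1/r})$. $\square$

## 4 Example: The Four-Source Test Network

The experiments in [15, Section 4] use the constraints

$$x_1+x_3\le c_1,\qquad x_2+x_3\le c_2,\qquad x_2+x_4\le c_3 .$$

Every link joins one of the sources $\{1,2\}$ to one of $\{3,4\}$. A standard order argument shows that this network has no polynomial lower bound.

**Proposition 4.1.** *Under Assumption 1.1, suppose that the sources split into two groups and that each link carries at most one source from each group. Then a deterministic protocol solves Problem 1.1 at cost $O(\log^{K+1}(1/\varepsilon))$, with a constant depending on $K$.*

*Proof.* Replace $x_i$ by $1-x_i$ in the second group, and let $U$ be the total utility in the new coordinates. The set $X$ is now defined by bounds on coordinates and on their differences. So it is closed under coordinatewise minimum $\wedge$ and maximum $\vee$.

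The projection $P_X$ preserves order. Indeed, if $a\le b$, $x=P_Xa$ and $y=P_Xb$, then

$$\|x\wedge y-a\|^2+\|x\vee y-b\|^2\le\|x-a\|^2+\|y-b\|^2,$$

and uniqueness of projections gives $x\wedge y=x$. The map $x\mapsto x+\nabla U(x)$ also preserves order, because $U$ is separable and its second derivatives are at least $-1$.

Let $[\cdot]$ round each coordinate down to a multiple of $1/M$. Then

$$\mathcal T(x):=\big[P_X[x+\nabla U(x)]\big]$$

is an order-preserving self-map of $\{0,1/M,\dots,1\}^K$. One evaluation costs $O(\log M)$ bits. The algorithm of Dang, Qi and Ye [8] finds a fixed point $x$ of any such map with $O(\log^KM)$ evaluations.

Put $a:=[x+\nabla U(x)]$ and $\bar x:=P_Xa$. Then $\bar x=x+O(1/M)$. The vector $a-\bar x$ is normal to $X$ at $\bar x$ and equals $\nabla U(\bar x)+O(1/M)$. So $\bar x$ is an $O(1/M)$-solution, and it remains to take $M$ of order $1/\varepsilon$. $\square$

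After normalizing capacities and utilities, the test network of [15] thus needs only $O(\log^5(1/\varepsilon))$ bits, for all utilities in $\mathcal U_r$.

## 5 Conclusion

For bandwidth allocation with private utilities in $\mathcal U_r$, on fixed public networks and with free local computation, the optimal communication exponent over all networks is $1/r$. Networks with three sources per link approach this exponent even against randomized protocols. No finite-precision refinement of the methods in [15] can therefore guarantee, on all networks, a smaller exponent than that of publishing the utilities.

Our hard networks are large, and they grow as $\delta$ decreases. We have not determined whether a single network attains the exponent $1/r$, or how the best exponent depends on the number of sources.
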